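# Simplicial Continuation with $n^{n/2+o(n)}$ Simplices per Cube and a Polynomial-Time Pivot Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a triangulation of $\mathbb R^n$, using vertices besides the lattice points, that divides each unit cube into $n^{n/2+O(n/\log\log n)}$ simplices. After polynomial-time preprocessing, a deterministic algorithm locates a point or performs a pivot in $O(n^2\log n)$ arithmetic operations. The Freudenthal–Kuhn triangulation has $n!$ simplices per cube, and the exponent $n/2$ cannot be lowered.

Let $c>0$ be fixed, and consider a compact $\mathcal C^2$ manifold of dimension $K\ge cn$. As the mesh $\delta$ tends to zero, the manifold meets on average $(n^{1+o(1)}/\delta)^K$ simplices of a random translate of our triangulation per unit of its volume. No triangulation improves the exponent $1$, and every affine image of the Freudenthal–Kuhn triangulation has exponent at least $3/2$. No gain is claimed for curves or other manifolds of low dimension.

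**Key words:** Simplicial continuation, triangulations, pivoting, derandomization, expander graphs

**AMS subject classifications:** 65H20, 52B55, 90C56

## 1 Introduction

Consider the equality constrained problem

$$\min_{\mathbf x\in\mathbb R^{N+K}}\ f(\mathbf x)\qquad\text{subject to}\qquad \mathbf g(\mathbf x)=\mathbf 0, \tag{1.1}$$

where $\mathbf g:\mathbb R^{N+K}\to\mathbb R^N$. Put $n=N+K$. We assume that the feasible set $\mathcal M$ is a compact $\mathcal C^2$ submanifold of dimension $K$, without boundary.

Dreisigmeyer [9] proposed a direct search for (1.1) based on the simplicial continuation method of Allgower and Schmidt [3]. One triangulates $\mathbb R^n$ with mesh $\delta$, meaning that no simplex has diameter above $\delta$, and works with the simplices that meet $\mathcal M$. Their points are all within $\delta$ of the feasible set. The triangulation is never stored. It is explored by two operations:

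**Location:** Given a point, find the smallest simplex containing it, and its barycentric coordinates.

**Pivoting:** Given an $n$-simplex and one of its facets, find the other $n$-simplex on that facet.

The triangulations in [9] are affine images of the Freudenthal–Kuhn triangulation, for which pivoting is a reflection rule [2]. Boissonnat, Kachanovich and Wintraecken [5] use the same family to trace manifolds of fixed dimension in time polynomial in $n$. This family has $n!$ simplices per cube, whereas volume considerations only require about $n^{n/2}$.

Todd [15] proposed the number of simplices per cube as a measure of efficiency. Dang [7] and Todd and Tunçel [16] designed smaller triangulations for use in simplicial algorithms. Haiman [12] gained an exponential factor by taking products, and Orden and Santos [14] refined this to $O(0.816^n n!)$. All of these counts are $n^{n-o(n)}$. For triangulations without added vertices, Glazyrin [11] proved the lower bound $(n+1)^{(n-1)/2}$.

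We show that the exponent $n/2$ is compatible with fast pivoting. Theorem 5.1 gives a deterministic triangulation, with added vertices, that has $n^{n/2+O(n/\log\log n)}$ simplices per cube. After polynomial-time preprocessing, location and pivoting take $O(n^2\log n)$ arithmetic operations.

Theorem 5.2 counts the simplices meeting $\mathcal M$ as $\delta\to0$, on average over translations. If $K\ge cn$ for a fixed $c>0$, our triangulation is optimal up to a factor $n^{o(K)}$. In that range it improves on every triangulation of the Freudenthal–Kuhn family by a factor $n^{K/2-o(K)}$.

The construction is recursive. To triangulate a product of $B$ triangulated cubes, we break the staircase triangulation of each product of simplices into short pieces. We then retriangulate each piece from a small table. This costs about $\sqrt B$ per dimension, where the staircase costs $B$. Neighboring cells consult the table consistently through a coloring of their vertices. The main difficulty is to keep the number of colors linear in the dimension, so that the step can be repeated. We do this by bisecting edges according to an expander graph.

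Several ingredients have earlier sources. The use of products comes from [12]. Orden and Santos [14] already combine a small triangulation, staircases and a vertex coloring, and theirs is the closest earlier construction. Our recoloring uses the halvers of Ajtai, Komlós and Szemerédi [1]. The table comes from a random lifting, whose analysis follows the pattern of the mean value calculations for Poisson–Delaunay mosaics (see [10]). Lifting the whole cube at random would also give few simplices, but it would take $2^n$ heights to describe. The deterministic construction uses random lifting only on faces of dimension $O((\log n)^{2/7})$, where it can be derandomized.

Section 2 treats colorings and recoloring, and section 3 builds the table. The triangulation and its location algorithm are given in section 4. Section 5 proves the main theorems, and section 6 discusses what remains open. Throughout, $\log$ has base 2.

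## 2 Colored triangulations

A triangulation of a polytope $P$ is a finite geometric simplicial complex with union $P$. We identify a simplex with its set of vertices. The *size* $|\mathcal T|$ is the number of simplices of full dimension. Each $\mathbf x\in P$ is the mean of exactly one probability measure supported on a simplex of $\mathcal T$, which we call its *barycentric measure*. The converse will be our test for a triangulation.

**Lemma 2.1** *Let $\Sigma$ be a family of subsets of a finite subset of $P$, closed under taking subsets. Suppose that every point of $P$ is the mean of exactly one probability measure whose support is in $\Sigma$. Then $\Sigma$ is a triangulation of $P$.*

PROOF. The convex hulls of the members of $\Sigma$ cover $P$. An affine dependence in a member would give two representations of its centroid. A point in the hulls of two members has a single representation, which is therefore supported on their common vertices. □

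**Definition 2.2 (Coloring)** *A coloring is a map from the vertices to a finite palette that is injective on every simplex. The palette may contain unused colors.*

**Definition 2.3 (Gate)** *Let $\alpha\ne\beta$ be colors. The gate $(\alpha,\beta)$ bisects every edge whose ends are colored $\alpha$ and $\beta$, together with all simplices containing such an edge. It then changes every old vertex of color $\beta$ to color $\alpha$, and gives the new midpoints color $\beta$. A network is a finite sequence of gates.*

A simplex has at most one edge to be bisected, so a gate produces a triangulation. Consider its effect on a simplex with color set $A$.

- If $\alpha,\beta\in A$, we speak of a *collision*. The simplex is cut into two simplices, both with color set $A$.
- If $\beta\in A$ and $\alpha\notin A$, the simplex is not cut, and $\alpha$ replaces $\beta$.
- Otherwise nothing changes.

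The new colors thus form a coloring. Moreover, all pieces of a simplex have the same color set at every stage of a network. Hence the number $\kappa$ of collisions depends only on the initial color set, and the simplex ends up in exactly $2^\kappa$ pieces.

Barycentric measures are easy to update. If the ends of the bisected edge have weights $a$ and $b$, the midpoint receives $2\min(a,b)$ and the heavier end retains $|a-b|$.

To shrink a palette with few collisions we need explicit expanders. The following graphs exist by [13], and the algorithm is due to Cohen.

**Theorem 2.4 ([6])** *For fixed $D\ge3$ and even $r$, one can construct, in deterministic time polynomial in $r$, a $D$-regular bipartite multigraph with $r$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt{D-1}$.*

A *layer* is a collection of gates no two of which share a color.

**Lemma 2.5** *Let the palette have $p$ colors, where $p$ is a power of two, and let $s>0$ be rational. One can construct in polynomial time a network of at most $72\log p$ layers, and a subpalette of at most $2\sqrt{sp}$ colors, with the following property. Every set of at most $s$ colors is carried into the subpalette with at most $700\sqrt{sp}$ collisions.*

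PROOF. If $s<1$, take no gates and the empty subpalette. If $p\le4s$, take no gates and the whole palette.

Otherwise split the palette into halves $X$ and $Y$ of size $r=p/2>2s$. Join them by the graph of Theorem 2.4 with $D=72$, and decompose this graph into $D$ perfect matchings. Apply the gate $(\alpha,\beta)$ for each edge with $\alpha\in X$ and $\beta\in Y$, one matching at a time.

During these layers a color of $X$ that is present stays present, and a color of $Y$ that is absent stays absent. Every collision thus involves an initially present color of $Y$. There are at most $72s\le36\sqrt{sp}$ collisions.

Let $S$ be the set of colors of $Y$ still present at the end. All neighbors of $S$ are then present, since a gate $(\alpha,\beta)$ with $\alpha$ absent removes $\beta$. Let $G$ be the biadjacency matrix. The vector $G\mathbf 1_S$ has sum $D|S|$ and at most $s$ nonzero entries. Therefore

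$$D^2|S|^2\ \le\ s\,\|G\mathbf 1_S\|^2\ \le\ s\left(\frac{D^2|S|^2}{r}+4D|S|\right).$$

Since $s/r<1/2$, this gives $|S|\le 8s/D=s/9$.

Now continue in parallel, using the network for $(p/2,s)$ on $X$ and the network for $(p/2,s/9)$ on $Y$. Take the union of their subpalettes. We have

$$\sqrt{sp/2}+\sqrt{sp/18}<0.943\sqrt{sp}\qquad\text{and}\qquad 36+0.943\cdot700<700,$$

so all the bounds follow by induction. □

## 3 The local table

Let $F$ be a product of $B$ simplices, some of which may be points, and let $d=\dim F$. We realize a factor of dimension $m$ as $\operatorname{conv}(\mathbf 0,\mathbf e_1,\dots,\mathbf e_m)$. The vertices of $F$ then lie in $\{0,1\}^d$. A *basis* of $F$ is an affinely independent set of $d+1$ vertices.

Assign a height $h(v)$ to each vertex, and let $\ell_\sigma$ be the affine function that agrees with $h$ on the basis $\sigma$. The basis is *lower* if $h(v)>\ell_\sigma(v)$ for all vertices $v\notin\sigma$. A *tie* is a pair $(\sigma,v)$ with $v\notin\sigma$ and $h(v)=\ell_\sigma(v)$.

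When there are no ties, the lower bases are the $d$-simplices of a triangulation of $F$, called the regular triangulation. Its restriction to a face is the regular triangulation of that face for the same heights [8, Chapter 2].

**Lemma 3.1** *Let the heights be independent, with $\Pr(h(v)>t)=\exp(-e^t)$. Then the expected number of lower bases is at most $(\pi\sqrt B)^d$.*

PROOF. Write $\hat v=(1,v)$, and write affine functions as $\ell(v)=a+\theta\cdot v$. For a basis $\sigma$, the map from $(a,\theta)$ to the values of $\ell$ on $\sigma$ has Jacobian $J_\sigma=|\det(\hat v)_{v\in\sigma}|$. The heights have density $e^t\exp(-e^t)$, so

$$\Pr(\sigma\text{ is lower})=\iint J_\sigma\prod_{v\in\sigma}e^{\ell(v)}\ \exp\Big(-\sum_{v}e^{\ell(v)}\Big)\,da\,d\theta,$$

where the sum runs over all vertices of $F$.

Put $Z=\sum_v e^{\theta\cdot v}$ and $P_\theta(v)=e^{\theta\cdot v}/Z$. The substitution $t=e^aZ$ turns the right side into $d!\int J_\sigma\prod_{v\in\sigma}P_\theta(v)\,d\theta$. Let $v_0,\dots,v_d$ be independent with law $P_\theta$. Summing over $\sigma$, the expected number of lower bases is

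$$\frac1{d+1}\int\mathbb E\,|\det(\hat v_0,\dots,\hat v_d)|\,d\theta. \tag{3.1}$$

By the Cauchy–Binet formula, the second moment of this determinant is $(d+1)!\det\Gamma_\theta$, where $\Gamma_\theta$ is the covariance matrix of $P_\theta$. Hence (3.1) is at most $\sqrt{d!}\int\sqrt{\det\Gamma_\theta}\,d\theta$.

The law $P_\theta$ is a product over the factors of $F$, so this integral factors. On a factor of dimension $m$ with vertex probabilities $p_0,\dots,p_m$, the covariance has determinant $p_0\cdots p_m$. It is also the Jacobian matrix of the bijection from that factor's parameters $\theta$ to $(p_1,\dots,p_m)$. The factor therefore contributes the Dirichlet integral

$$I_m=\int(p_0\cdots p_m)^{-1/2}\,dp=\frac{\pi^{(m+1)/2}}{\Gamma((m+1)/2)}.$$

From $I_0=1$, $I_1=\pi$ and $I_{m+2}=2\pi I_m/(m+1)$ we obtain $I_m\le\pi^m/\sqrt{m!}$ by induction. If the factors have dimensions $m_1,\dots,m_B$, then (3.1) is at most

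$$\pi^d\left(\frac{d!}{m_1!\cdots m_B!}\right)^{1/2}\le\pi^dB^{d/2}. \qquad\square$$

We need a discrete version of these heights. Given an integer $k\ge16$, put $Q=2^{12k^2}$ and $\varphi(u)=\ln\ln(1/u)$. For $i=1,\dots,Q$, let $r_i$ be a multiple of $1/Q$ within $1/Q$ of $\varphi((i-\frac12)/Q)$. Each $r_i$ can be computed in time polynomial in $k$.

**Lemma 3.2** *Let $d\le k$, and draw the heights independently and uniformly from the list $r_1,\dots,r_Q$. A tie occurs with probability at most $2^{-4k^2}$. The expected number of lower bases is at most $2(\pi\sqrt B)^d$, even if all bases are counted as lower whenever a tie occurs.*

PROOF. Let $U_v$ be independent and uniform on $(0,1)$. Then $h(v)=\varphi(U_v)$ has the law in Lemma 3.1, and $\tilde h(v)=r_{\lceil QU_v\rceil}$ has the discrete law.

Except with probability $2^{k+2}Q^{-1/2}$, every $U_v$ is at least $2Q^{-1/2}$ away from $0$ and $1$. Since $|\varphi'(u)|\le1/(u(1-u))$, we then have $|h-\tilde h|\le2Q^{-1/2}$ at every vertex.

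There are at most $2^{k(k+2)}$ expressions $h(v)-\ell_\sigma(v)$ with $v\notin\sigma$. Each is a linear form in the heights. Its coefficient at $v$ is $1$, and by Cramer's rule its other coefficients are at most $(d+1)!$ in absolute value. Rounding therefore changes it by at most $\gamma=2(k+2)!\,Q^{-1/2}$. The density of $h(v)$ is below $1/2$, so the form lies in $[-\gamma,\gamma]$ with probability at most $\gamma$.

Thus $\tilde h$ has no ties, and has the same lower bases as $h$, except with probability at most

$$\big(2^{k+2}+2^{k(k+2)+1}(k+2)!\big)\,Q^{-1/2}\le2^{-4k^2}.$$

There are at most $2^{k(k+1)}$ bases, so the exceptional event adds less than $1$ to the expectation. □

From now on $B\ge4$ is a power of four, and $k=B^2$. Consider the product of $B$ copies of the simplex with vertex set $\mathbb Z_k$. Its vertex set is $V=\mathbb Z_k^B$, and $|V|=k^B\le2^k$.

**Definition 3.3 (Short Face)** *A face of this product is short if its vertex set is the reduction modulo $k$ of a set $A_1\times\dots\times A_B\subset\mathbb Z^B$ with*

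$$\sum_{b=1}^B(\max A_b-\min A_b)<k.$$

Reduction is injective on such a set. A short face has dimension less than $k$, and its faces are short.

There are at most $8^k$ short faces. Indeed, the minima modulo $k$ can be chosen in at most $2^k$ ways. The remaining elements are described by a word of length less than $k+B$ in three letters, standing for "in", "out" and "next factor". Finally, $3^{k+B}\le4^k$.

We will color each $v\in V$ by itself and then recolor with $4k$ new colors, called *slots*. Choose an ordering $\omega_v$ of the slots for each $v\in V$. The *table network* treats the elements of $V$ in a fixed order, and for each $v$ applies the gates

$$(\omega_v(1),v),\ (\omega_v(2),v),\ \dots,\ (\omega_v(4k),v).$$

Suppose the initial color set $\sigma\subset V$ has at most $k$ elements. Each $v\in\sigma$ collides with occupied slots until it reaches a free one, where it stays. This is hashing with open addressing. At the end only slots are used. The number $\kappa(\sigma)$ of collisions is at most $k^2$.

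**Proposition 3.4** *In deterministic time $2^{O(k^3)}$ one can find heights on $V$ and orderings $\omega_v$ such that every short face $F$ has no ties and satisfies*

$$\sum_{\sigma\text{ a lower basis of }F}2^{\kappa(\sigma)}\ \le\ 2^{6k}B^{\dim F/2}. \tag{3.2}$$

PROOF. First choose the heights as in Lemma 3.2, and choose the orderings uniformly, all independently. Given the earlier orderings, an element of $\sigma$ has at least $t$ collisions with probability at most $4^{-t}$. Its conditional expected contribution to the product $2^{\kappa(\sigma)}$ is at most $\sum_{t\ge0}2^t4^{-t}=2$. Hence $\mathbb E\,2^{\kappa(\sigma)}\le2^k$.

Define

$$\Phi=\sum_{F\text{ short}}\Big(B^{-\dim F/2}\sum_{\sigma\text{ lower in }F}2^{\kappa(\sigma)}\ +\ 2^{6k}\,\#\{\text{ties in }F\}\Big).$$

The expected number of ties in a face is at most $2^{k(k+2)-4k^2}\le2^{-6k}$. Consequently

$$\mathbb E\,\Phi\le8^k\big(2(2\pi)^k+1\big)<2^{6k}.$$

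Any outcome with $\Phi<2^{6k}$ has the required properties.

We find one by the method of conditional expectations [4]. Fix the variables one at a time, always choosing a value that minimizes the conditional expectation of $\Phi$. There are $2^{O(k^2)}$ terms in $\Phi$, each attached to a basis $\sigma$ of a short face.

To evaluate a term, enumerate the values of the unfixed variables belonging to $\sigma$. There are at most $(Q\,(4k)!)^k=2^{O(k^3)}$ possibilities. For each, $\ell_\sigma$ and $\kappa(\sigma)$ are known. The comparisons of $h(v)$ with $\ell_\sigma(v)$ at the other vertices are independent, and their probabilities are found by counting. All quantities are rational, and the total time is $2^{O(k^3)}$. □

We call these data *the table*. They triangulate every short face, consistently on common faces.

## 4 The general construction

Let $\mathcal T_b$ be a triangulation of $[0,1]^{m_b}$, for $b=1,\dots,B$, with a coloring $c_b$ by the integers $0,\dots,80m_b-1$. Suppose that $m=\sum_bm_b\ge k$. We will triangulate $[0,1]^m$, at first using only tuples $v=(v_1,\dots,v_B)$ of vertices.

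A tuple has a color vector and a *window*,

$$c(v)=(c_1(v_1),\dots,c_B(v_B)),\qquad w(v)=\Big\lfloor\frac1k\sum_bc_b(v_b)\Big\rfloor.$$

The number $W$ of possible windows satisfies

$$kW\le80m+k\le81m. \tag{4.1}$$

The *box* of a set of tuples is the product of its $B$ projections. For a set $\sigma$ of tuples, let $\sigma_j$ be its part in window $j$. Let $\Sigma$ consist of the sets $\sigma$ with the following properties.

**P1:** For each $b$, the $b$-th projection of $\sigma$ is a simplex of $\mathcal T_b$.

**P2:** If $u,v\in\sigma$ and $w(u)<w(v)$, then $c(u)\le c(v)$ in every coordinate.

**P3:** If $\sigma_j$ is nonempty, its whole box lies in window $j$, and $c(\sigma_j)\bmod k$ is a simplex of the table.

To interpret P3, note that $c$ is injective on the box by P1. The least and greatest corners of the box lie in the same window. Thus $c\bmod k$ identifies the box with the vertex set of a short face, which the table triangulates.

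We use one standard fact. Finitely supported measures on $\mathbb Z$ of equal total mass have exactly one coupling whose support is a chain in the coordinatewise order. This *monotone coupling* is obtained by laying each measure out along a common interval in increasing order. The supports of monotone couplings form the staircase triangulation of a product of simplices.

**Lemma 4.1** *The family $\Sigma$ is a triangulation of $[0,1]^m$.*

PROOF. The family is closed under taking subsets, because the table is consistent on faces. We apply Lemma 2.1.

Fix $\mathbf x=(\mathbf x_1,\dots,\mathbf x_B)$. By P1, a measure with support in $\Sigma$ has mean $\mathbf x$ exactly when its marginals are the barycentric measures of the $\mathbf x_b$. On the product of their supports we may identify tuples with color vectors. Let $\nu$ be the monotone coupling of these marginals, and let $\nu_j$ be its restriction to window $j$.

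*Existence.* The support of a nonzero $\nu_j$ is a chain, so it contains the least and greatest corners of its box. The box therefore lies in window $j$, and the boxes are ordered as in P2.

Up to normalization, the marginals of $\nu_j$ specify a point of the corresponding short face. The table gives a measure $\mu_j$ with these marginals that is supported on one of its simplices. The supports of $\mu_j$ and $\nu_j$ have the same box. Hence $\mu=\sum_j\mu_j$ has support in $\Sigma$ and mean $\mathbf x$.

*Uniqueness.* Let $\mu$ have support $\sigma\in\Sigma$ and mean $\mathbf x$. Let $\mu_j$ be its restriction to window $j$, and let $\nu_j'$ be the monotone coupling of the marginals of $\mu_j$. Then $\nu_j'$ is supported in the box of $\sigma_j$, and so in window $j$.

By P2, the greatest corner of each box is below the least corner of every later box. Thus $\sum_j\nu_j'$ is supported on a chain, and it must equal $\nu$. It follows that $\mu_j$ has the same marginals as $\nu_j$. By P3 this determines $\mu_j$. □

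Next we recolor $\Sigma$ in two stages.

*First stage.* Give the tuple $v$ the color $(w(v),\,c(v)\bmod k)$. This is a coloring by P1 and P3. Apply a separate copy of the table network, with its own slots, to the colors of each window. A simplex has at most $k$ vertices in any window, so only slots remain in use. By (4.1) there are at most $4kW\le324m$ of them.

*Second stage.* Pad this palette to a power of two $p\le648m$, and apply Lemma 2.5 with $s=m+1$. Since $\sqrt{sp}\le36m$, at most $72m$ colors remain.

We call the resulting colored triangulation $\mathcal T$ the *merge* of $\mathcal T_1,\dots,\mathcal T_B$.

**Lemma 4.2** *The merge uses at most $80m$ colors. There is a constant $C$, independent of $B$ and $m$, such that*

$$|\mathcal T|\ \le\ (C\sqrt B)^m\prod_{b=1}^B|\mathcal T_b|. \tag{4.2}$$

PROOF. Only (4.2) remains to be shown. An $m$-simplex $\sigma\in\Sigma$ projects onto full-dimensional simplices $\tau_b\in\mathcal T_b$. Fix these projections, and call the list of boxes of the $\sigma_j$ the *type* of $\sigma$.

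Order the vertices of $\tau_b$ by color. By P2, the $b$-th sides of the boxes are runs of consecutive vertices that cover $\tau_b$. Each run after the first begins at the last vertex of the preceding run or at the next vertex. This has two consequences.

First, the dimensions of the corresponding short faces add up to at most $\sum_bm_b=m$.

Second, there are few types. For each window and each factor we need only record either that the window is empty, or a length in $\{1,\dots,k\}$ and one bit for the starting point. The number of types is therefore at most $(2k+1)^{BW}\le2^{2kW}$.

Each nonempty $\sigma_j$ corresponds to a lower basis of its short face. Otherwise we could enlarge it to one without changing its box, and obtain a member of $\Sigma$ properly containing $\sigma$.

The first stage cuts $\sigma$ into $\prod_j2^{\kappa(c(\sigma_j)\bmod k)}$ pieces. By (3.2), all simplices of a given type together yield at most $2^{6kW}B^{m/2}$ pieces. The second stage multiplies this number by at most $2^{700\cdot36m}$. Summing over types and using (4.1), we obtain (4.2) with $\log C=8\cdot81+700\cdot36$. □

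We can now define the triangulation. Given $n$, let $B$ be the largest power of four not exceeding $\max\{4,(\log n)^{1/7}\}$. For $m\le n$, define $\mathcal S_m$ recursively.

- If $m\le kB$, let $\mathcal S_m$ be the Freudenthal–Kuhn triangulation of $[0,1]^m$. Its simplices are the chains in $\{0,1\}^m$. Color each vertex by the sum of its coordinates.
- If $m>kB$, split $m$ into $B$ parts $m_b$ differing by at most one. Let $\mathcal S_m$ be the merge of $\mathcal S_{m_1},\dots,\mathcal S_{m_B}$.

Reflecting $\mathcal S_n$ in the hyperplanes $x_i\in\mathbb Z$ gives a triangulation $\mathcal S$ of $\mathbb R^n$ that is invariant under $2\mathbb Z^n$. Location in $\mathcal S$ reduces by these reflections to location in $\mathcal S_n$.

**Algorithm 4.3 (Location of $\mathbf x$ in $\mathcal S_m$)**

**Step 0:** *If $m\le kB$, locate $\mathbf x$ by sorting its coordinates, and return.*

**Step 1:** *Recursively find the barycentric measures of $\mathbf x_1,\dots,\mathbf x_B$, with the colors of their vertices.*

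**Step 2:** *Form the monotone coupling $\nu$ by merging their lists of partial sums. Split it into the measures $\nu_j$.*

**Step 3:** *For each nonzero $\nu_j$, try the lower bases of its short face until one supports a nonnegative measure with the same marginals. Replace $\nu_j$ by this measure.*

**Step 4:** *Apply the gates of both recoloring stages, updating vertices, weights and colors as in section 2. Discard zero weights as they arise.*

**Step 5:** *Return the vertices with their weights and colors.*

## 5 Complexity analysis and practical considerations

**Theorem 5.1** *For $n\ge3$, the triangulation $\mathcal S$ has the following properties.*

1. *Every unit lattice cube contains at most $n^{n/2+O(n/\log\log n)}$ simplices of dimension $n$.*
2. *After deterministic preprocessing in time polynomial in $n$, location of a rational point and pivoting each take $O(n^2\log n)$ arithmetic operations, comparisons and roundings. All numbers have length polynomial in $n$ and the length of the input.*
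3. *Every altitude of every $n$-simplex is at least $n^{-O(\log n)}$.*

PROOF. *Part 1.* A part at depth $\ell$ of the recursion has size at most $\lceil n/B^\ell\rceil$. It is split only if $B^{\ell+1}<n$. The number $L$ of merging levels therefore satisfies $B^L\le n$.

The dimensions merged at one level add up to at most $n$. The leaves together contribute a factor of at most $(kB)^n=B^{3n}$. Lemma 4.2 gives

$$|\mathcal S_n|\ \le\ B^{3n}(C\sqrt B)^{nL}\ \le\ n^{n/2}\,B^{3n}\,C^{\,n\log n/\log B}.$$

Since $\log B=\Theta(\log\log n)$, this is the stated bound.

*Part 2.* The table takes time $2^{O(k^3)}=2^{O((\log n)^{6/7})}=n^{o(1)}$ to build. The networks of Lemma 2.5 take polynomial time.

Consider one merge, in dimension $m$. The measure $\nu$ has at most $m+1$ atoms. The search in Step 3 and the table network each take $n^{o(1)}$ operations per window. The second stage has $O(m\log m)$ gates. Thus all work on weights and colors takes $m\,n^{o(1)}$ operations.

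Writing down a tuple or a midpoint takes $O(m)$ operations. There are at most $m+1$ tuples. At each stage, the support of the current measure is a face of a piece of a fixed $m$-simplex of $\Sigma$ containing $\mathbf x$. Hence it undergoes at most $k^2W+O(m)=O(km)$ collisions. Summing over the recursion gives

$$O(kn^2)+n^{1+o(1)}=O(n^2\log n)$$

operations.

In one merge, a vertex results from at most $k^2+72\log p=O(\log n)$ successive bisections. All vertices therefore have dyadic coordinates with $O(\log^2n)$ bits. The weights are barycentric coordinates in simplices with such vertices, or sums and differences of these. Cramer's rule bounds their length, and also the length of the trial solutions in Step 3.

To pivot, let $\mathbf y$ be the centroid of the given facet and $v$ the opposite vertex. For all small $\varepsilon>0$, the point $\mathbf y+\varepsilon(\mathbf y-v)$ is interior to the required neighbor. Algorithm 4.3 subjects weights only to linear operations and comparisons. We may therefore store each weight $a+b\varepsilon$ as the pair $(a,b)$, and compare pairs lexicographically. This locates the point for all sufficiently small $\varepsilon$ at a constant multiple of the usual cost.

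*Part 3.* An altitude is the reciprocal of the norm of the gradient of a barycentric coordinate. Near a generic point, every weight computed by Algorithm 4.3 is an affine function. In Step 0 the gradients have norm at most $\sqrt2$.

Step 2 multiplies the largest norm by at most $2(m+1)$. Step 3 multiplies it by at most $k\cdot k!$, by Cramer's rule. A collision, or a layer of collisions, at most doubles it, so Step 4 multiplies it by at most $2^{k^2}p^{72}$. Each level thus contributes a factor $n^{O(1)}$, and there are at most $\log n$ levels. □

By Hadamard's inequality, a simplex in the unit cube has volume at most $n^{n/2}/n!$. Every triangulation of the cube therefore has size at least $e^{-n}n^{n/2}$, even with added vertices. The leading exponent in part 1 is thus sharp.

We now return to (1.1). Let $\#(\mathcal T,\mathcal M)$ be the number of $n$-simplices of $\mathcal T$ that meet $\mathcal M$. For the Freudenthal–Kuhn triangulation, these simplices form the set called $\widehat{\mathcal K}^m$ in [9]. The triangulation

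$$\mathcal S(\mathbf v^0,\delta)=\mathbf v^0+\frac{\delta}{\sqrt n}\,\mathcal S$$

has mesh at most $\delta$.

**Theorem 5.2** *Let $\mathcal M\subset\mathbb R^n$ be a compact $\mathcal C^2$ submanifold without boundary, of dimension $1\le K<n$, where $n\ge3$. In the following limits, $\delta\to0$ with $\mathcal M$ fixed.*

1. *If $\mathbf v^0$ is uniform in $[0,2\delta/\sqrt n]^n$, then, with an absolute implied constant,*
$$\limsup\ \delta^K\,\mathbb E\,\#(\mathcal S(\mathbf v^0,\delta),\mathcal M)\ \le\ n^{K+O(n/\log\log n)}\operatorname{vol}_K(\mathcal M).$$
2. *For any triangulations $\mathcal T_\delta$ of $\mathbb R^n$ with mesh at most $\delta$,*
$$\liminf\ \delta^K\,\#(\mathcal T_\delta,\mathcal M)\ \ge\ (2e)^{-n}\,n^K\operatorname{vol}_K(\mathcal M).$$
3. *If, in addition, each $\mathcal T_\delta$ is an affine image of the Freudenthal–Kuhn triangulation, then*
$$\liminf\ \delta^K\,\#(\mathcal T_\delta,\mathcal M)\ \ge\ (2e)^{-2n}\,n^{3K/2}\operatorname{vol}_K(\mathcal M).$$

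PROOF. Let $\sigma$ be an $n$-simplex of diameter at most $\delta$. Let $a_J(\sigma)$ be the largest volume of a $J$-face of $\sigma$, and let $\Pi$ be an orthogonal projection of rank $J$. By Carathéodory's theorem with one prescribed vertex, $\Pi\sigma$ is covered by the projections of the $\binom nJ$ faces of dimension $J$ at that vertex. Hence

$$\operatorname{vol}_J(\Pi\sigma)\ \le\ 2^na_J(\sigma)\ \le\ 2^n\frac{\delta^J}{J!}\ \le\ (2e)^n\Big(\frac\delta n\Big)^J, \tag{5.1}$$

where we used $J!\ge n^Je^{-n}$.

*Part 1.* Put $\eta=\delta/\sqrt n$. A period cell has volume $(2\eta)^n$ and contains $2^n|\mathcal S_n|$ simplices. For each such simplex $\sigma$, the expected number of its periodic copies meeting $\mathcal M$ is $\operatorname{vol}_n(\mathcal M-\sigma)/(2\eta)^n$.

To estimate this volume, translate $\sigma$ so that it contains the origin. Let $\mathbf y=\mathbf x'-\mathbf z$ with $\mathbf x'\in\mathcal M$ and $\mathbf z\in\sigma$. Let $\mathbf x$ be a point of $\mathcal M$ nearest to $\mathbf y$, and let $\Pi_{\mathbf x}$ project onto the normal space there.

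Since $\|\mathbf x'-\mathbf x\|\le2\delta$, we have $\Pi_{\mathbf x}(\mathbf x'-\mathbf x)=O(\delta^2)$. The normal vector $\mathbf y-\mathbf x$ is therefore within $O(\delta^2)$ of $-\Pi_{\mathbf x}\sigma$. Tubular coordinates have Jacobian $1+O(\delta)$, so (5.1) with $J=N$ gives

$$\operatorname{vol}_n(\mathcal M-\sigma)\ \le\ (2e)^n(\delta/n)^N\operatorname{vol}_K(\mathcal M)+O(\delta^{N+1}).$$

The limit superior is thus at most $|\mathcal S_n|\,(2e)^nn^{n/2-N}\operatorname{vol}_K(\mathcal M)$. Theorem 5.1 gives the claim.

*Part 2.* Suppose $\sigma$ meets $\mathcal M$ at $\mathbf x$. For small $\delta$, the set $\mathcal M\cap\sigma$ lies in a graph of slope $O(\delta)$ over the tangent space at $\mathbf x$, uniformly in $\mathbf x$. By (5.1),

$$\operatorname{vol}_K(\mathcal M\cap\sigma)\ \le\ (1+o(1))\,2^na_K(\sigma)\ \le\ (1+o(1))\,(2e)^n(\delta/n)^K. \tag{5.2}$$

These sets cover $\mathcal M$, and the claim follows.

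*Part 3.* Let $A$ be the linear part of the affine map, applied to the Freudenthal–Kuhn triangulation on $\mathbb Z^n$. Every nonzero $0/1$ vector is an edge vector of that triangulation, so its image has length at most $\delta$. A vector $\xi\in\{-1,1\}^n$ is a difference of two $0/1$ vectors, and so $\|A\xi\|\le2\delta$.

Averaging $\|A\xi\|^2$ over $\xi$ shows that the squared singular values of $A$ add up to at most $4\delta^2$. Hence $A$ multiplies $K$-dimensional volume by at most $(2\delta/\sqrt K)^K$.

In a $K$-face of the original triangulation, the successive edge vectors are the indicator vectors of $K$ disjoint sets of coordinates. The face therefore has volume at most $(n/K)^{K/2}/K!$. It follows that

$$a_K(\sigma)\ \le\ \frac{(2\delta\sqrt n)^K}{K^K\,K!}\ \le\ 2^ne^{2n}\Big(\frac{\delta}{n^{3/2}}\Big)^K.$$

Substituting this into the first inequality of (5.2) completes the proof. □

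If $K\ge cn$ for a fixed $c>0$, the three coefficients in Theorem 5.2 are $n^{(1+o(1))K}$, $n^{(1-o(1))K}$ and $n^{(3/2-o(1))K}$. This is the comparison announced in the introduction.

The added vertices are a drawback when values of $\mathbf g$ are stored for reuse, since they create more points at which $\mathbf g$ may be needed. They can be avoided at the price of randomization and a slightly larger exponent.

**Proposition 5.3** *Fix an integer $B\ge2$. There is a random triangulation of $[0,1]^n$, using only the vertices of the cube and determined by $n^{O(B)}$ random bits, whose expected size is at most*

$$(2\pi\sqrt B)^n\;n^{(1/2+\log\pi/\log B)\,n}.$$

*For every value of the bits, location and pivoting take polynomial time, with an exponent depending on $B$.*

PROOF. Split the coordinates recursively into at most $B$ nearly equal parts, down to single coordinates. Use Lemma 3.2 with $k=\max(n,16)$.

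At a node of dimension $m$, give the points of $\{0,1\}^m$ heights from the list $r_1,\dots,r_Q$ that are $(n+1)^B$-wise independent. Their indices can be taken to be the values of a random polynomial of degree less than $(n+1)^B$ over the field with $Q$ elements [4]. Use independent polynomials at different nodes.

Triangulate each product of simplices from the children regularly with these heights. Break ties by a fixed lexicographic perturbation of the heights on $\{0,1\}^m$. The triangulations then agree on common faces.

A product has at most $(n+1)^B$ vertices, so its heights are independent. By Lemma 3.2 its expected size is at most $2(\pi\sqrt B)^m$. There are fewer than $n$ internal nodes and at most $1+\log n/\log B$ levels. Multiplying the bounds proves the first assertion.

Location in a product is a lexicographic linear program with at most $(n+1)^B$ variables and data of polynomial length. Pivoting reduces to location as in Theorem 5.1. Since all vertices are $0/1$ vectors, Cramer's rule allows the explicit choice $\varepsilon=2^{-n^{O(1)}}$. □

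## 6 Discussion

A triangulation with a fast pivot rule does not need $n^{n-o(n)}$ simplices per cube. The exponent $n/2$ suggested by volume can be attained deterministically. When the dimension of $\mathcal M$ is at least a fixed fraction of $n$, the same triangulation also attains the best possible leading exponent for the number of simplices meeting $\mathcal M$.

These results concern the triangulation alone. They do not use the labeling assumptions or the convergence theory of [9], and they do not bound the number of iterations of a direct search. They are also asymptotic. The constant $C$ in (4.2) is enormous, and we claim no advantage in dimensions of present computational interest.

Three questions remain. The first is whether polynomial-time pivoting is possible with only $n^{n/2}e^{O(n)}$ simplices per cube. The second is whether Proposition 5.3 can be derandomized. The third concerns manifolds of small dimension, for which Theorem 5.2 shows no gain and the thickness of the simplices matters more than their number. A first step would be to replace the altitude bound $n^{-O(\log n)}$ by an inverse polynomial.
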